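# Bisimulation Metrics for Markov Decision Processes Through a Two-Point Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferns, Precup and Knight [1] proved that, on a standard Borel Markov decision process with measurable rewards and kernels, a family of functional expressions induces the unique fixed point of the Kantorovich bisimulation functional, and that the kernel of this pseudometric is bisimilarity. We give a short proof of the whole theorem. Beyond elementary integration, it assumes only that finite Borel measures on a Polish space are regular. Regularity is used in one lemma, which turns inequalities at pairs of points into an inequality between integrals. Existence of the fixed point, its uniqueness, and the description of its kernel all follow from that lemma. No couplings, duality theorem, change of topology, or theory of analytic sets are needed. Uniqueness holds among all bounded pseudometrics, measurable or not.

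## 1 Introduction

Two states of a Markov decision process (MDP) are bisimilar when each action gives them the same reward and the same probability of entering any measurable union of bisimilarity classes. The notion goes back to Larsen and Skou [2]. Its quantitative version has two standard descriptions. Desharnais et al. [3] measure how far a real-valued modal formula can separate two states, while van Breugel and Worrell [4] use a recursive definition based on the Kantorovich metric. Ferns, Panangaden and Precup [5] developed the recursive description for MDPs with continuous rewards and kernels.

The main result of Ferns, Precup and Knight [1, Corollary 4] is that the two descriptions agree, and capture bisimilarity, when rewards and kernels are only measurable. Their proof has three layers. The first, imported from [5], constructs the fixed point and identifies its kernel in the continuous case, using Kantorovich–Rubinstein duality. The second is a density theorem for functional expressions, proved with the theorems of Dini and Prohorov. The third makes a measurable MDP continuous by passing to the limit of an infinite sequence of Polish topologies.

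We replace all three layers, including the imported one, by working directly with the pseudometric $d$ induced by the expressions. The steps are as follows.

1. We prove a two-point lemma for countable lattices of measurable functions, by extracting one finite subcover.
2. We apply it to the expressions, which bounds the Kantorovich metric, and to the indicators of their positivity sets, which shows that the expressions determine the probabilities of invariant Borel sets.
3. We deduce that $d$ is the unique fixed point and that its kernel is bisimilarity. This takes one structural induction and no iteration.

Section 2 fixes the definitions. Section 3 contains the entire proof. Section 4 discusses its scope and the origin of its ingredients.

## 2 Background

### 2.1 Measures on Standard Borel Spaces

Throughout, $(S,\mathcal B_S)$ is a nonempty standard Borel space, that is, $\mathcal B_S$ is the Borel $\sigma$-algebra of some Polish topology on $S$. We fix any such topology and assume no continuity with respect to it. We write $\mathbb P(S)$ for the set of probability measures on $S$, and $P(f)$ for $\int f\,dP$. The following textbook fact [6, Theorems 17.10 and 17.11] is the only result that the proof quotes.

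**Theorem 1 (Regularity).** *Let $\mu$ be a finite Borel measure on a Polish space. For every Borel set $E$ and every $\epsilon>0$, there are a compact set $K$ and an open set $O$ with $K\subseteq E\subseteq O$ and $\mu(O\setminus K)<\epsilon$.*

### 2.2 Markov Decision Processes and Bisimulation

**Definition 1.** An *MDP* on $S$ consists of a nonempty finite set $A$ of actions and, for each $a\in A$, a measurable reward $r_a:S\to[0,1]$ and a Markov kernel $P_a$. Thus $P_a(x)\in\mathbb P(S)$ for each $x$, and $x\mapsto P_a(x)(B)$ is measurable for each $B\in\mathcal B_S$.

We fix an MDP and a discount factor $c\in(0,1)$. For an equivalence relation $R$ on $S$, let $\Sigma(R)$ be the $\sigma$-algebra of Borel sets that are unions of $R$-classes. A measurable real function that is constant on $R$-classes is $\Sigma(R)$-measurable.

**Definition 2.** An equivalence relation $R$ is a *bisimulation* if $xRy$ implies
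$$r_a(x)=r_a(y)\quad\text{and}\quad P_a(x)(B)=P_a(y)(B)\qquad\text{for all }a\in A,\ B\in\Sigma(R).\tag{1}$$
*Bisimilarity* is the largest bisimulation.

In [1], $xRy$ is required to be equivalent to (1). We will see that the largest bisimulation exists and is the same under both conventions.

### 2.3 The Kantorovich Functional

**Definition 3.** Let $h$ be a bounded pseudometric on $S$, not necessarily measurable. Let $\mathrm{Lip}(h)$ be the set of bounded measurable $g:S\to\mathbb R$ such that $g(x)-g(y)\le h(x,y)$ for all $x,y$. Put
$$\mathfrak K(h)(P,Q)=\sup_{g\in\mathrm{Lip}(h)}\bigl(P(g)-Q(g)\bigr),$$
$$\Phi(h)(x,y)=\max_{a\in A}\Bigl((1-c)\,|r_a(x)-r_a(y)|+c\,\mathfrak K(h)\bigl(P_a(x),P_a(y)\bigr)\Bigr).$$

Since $\mathrm{Lip}(h)$ is closed under negation, $\mathfrak K(h)$ is a pseudometric on $\mathbb P(S)$. It is bounded by $\sup h$ and is monotone in $h$. Hence $\Phi$ is a monotone map from bounded pseudometrics to bounded pseudometrics.

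### 2.4 Functional Expressions

**Definition 4.** The family $\mathcal F$ of *functional expressions* is the smallest set of functions on $S$ that contains $0$ and is closed under the operations
$$1-f,\qquad \max(f,f'),\qquad \min(f+q,1),\qquad \langle a\rangle f,$$
where $q\in\mathbb Q\cap[0,1]$, $a\in A$, and
$$\langle a\rangle f(x)=(1-c)\,r_a(x)+c\,P_a(x)(f).$$

*Remark 1.* This is the family $\mathcal F_c$ of [1]. The factor $1-c$ is missing from Definition 15 there. It appears in the proof of Theorem 10 there, and is needed for expressions to take values in $[0,1]$.

The family $\mathcal F$ is countable and consists of measurable functions $S\to[0,1]$. It contains the rational constants in $[0,1]$. Conjugating by $f\mapsto 1-f$ shows that it is also closed under minima and under $f\mapsto\max(f-q,0)$. Writing $[t]=\min(1,\max(0,t))$, we therefore have $[f+q]\in\mathcal F$ for all $f\in\mathcal F$ and all $q\in\mathbb Q$.

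**Definition 5.** The pseudometric and the integral probability metric induced by $\mathcal F$ are
$$d(x,y)=\sup_{f\in\mathcal F}|f(x)-f(y)|,\qquad \mathcal F(P,Q)=\sup_{f\in\mathcal F}|P(f)-Q(f)|.$$
The *kernel* of $d$ is the equivalence relation $x\sim y\iff d(x,y)=0$.

Note that $d\le1$. Closure under $f\mapsto1-f$ allows us to drop the absolute values in both suprema.

## 3 The Bisimulation Metric from Pairs of Points

We first prove the two-point lemma, then apply it twice, and finally assemble the theorem.

### 3.1 From Two Points to Two Measures

**Lemma 1 (Two-point lemma).** *Let $L$ be a countable set of measurable functions $S\to[0,1]$, closed under binary maxima and minima. Let $u,v:S\to\mathbb R$ be bounded and measurable. Suppose that for all $x,y\in S$ there is $f\in L$ with*
$$u(x)\le f(x)\quad\text{and}\quad f(y)\le v(y).$$
*Then, for all $P,Q\in\mathbb P(S)$,*
$$P(u)-Q(v)\le\sup_{f\in L}\bigl(P(f)-Q(f)\bigr).$$

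*Proof.* Put $U_f=\{u\le f\}$ and $V_f=\{f\le v\}$. The hypothesis says that the rectangles $U_f\times V_f$, for $f\in L$, cover $S\times S$.

Let $\mu=P+Q$ and $0<\epsilon<1$. List all the sets $U_f$ and $V_f$ as $E_1,E_2,\dots$. By Theorem 1, choose open sets $O_n\supseteq E_n$ with $\mu(O_n\setminus E_n)<2^{-n}\epsilon$, and then a compact set $K$, disjoint from $\bigcup_n(O_n\setminus E_n)$, with $\mu(S\setminus K)<2\epsilon$. Then $K$ is nonempty, and each $E_n\cap K=O_n\cap K$ is open in $K$. By compactness, there is a finite set $L_0\subseteq L$ whose rectangles cover $K\times K$.

For $x\in K$, let $f_x$ be the pointwise minimum of those $f\in L_0$ for which $x\in U_f$. For every $y\in K$, one of these functions satisfies $f(y)\le v(y)$. Hence $f_x$ is well defined, $f_x\le v$ on $K$, and $f_x(x)\ge u(x)$. Only finitely many distinct functions $f_x$ occur, so their maximum $f^*$ belongs to $L$, and
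$$u\le f^*\le v\quad\text{on }K.$$
If $M$ bounds $|u|$ and $|v|$, it follows that
$$\begin{aligned}P(u)-Q(v)&=P(f^*)-Q(f^*)+P(u-f^*)+Q(f^*-v)\\&\le P(f^*)-Q(f^*)+2(M+1)\epsilon.\end{aligned}$$
Bound $P(f^*)-Q(f^*)$ by the supremum over $L$ and let $\epsilon\to0$. $\square$

### 3.2 What Do the Expressions Detect?

The first application compares expressions with Lipschitz functions. The slack $\delta$ in it will give uniqueness of the fixed point.

**Lemma 2.** *Let $\delta\ge0$, and let $h$ be a pseudometric with $h\le d+\delta$. Then, for all $P,Q\in\mathbb P(S)$,*
$$\mathfrak K(h)(P,Q)\le\mathcal F(P,Q)+\delta.$$
*In particular, $\mathfrak K(d)(P,Q)=\mathcal F(P,Q)$.*

*Proof.* Let $g\in\mathrm{Lip}(h)$ and $\epsilon>0$. Adding a constant to $g$ does not change $P(g)-Q(g)$, so assume $\inf g=0$. Then $0\le g\le1+\delta$. Put $u=g-\delta-\epsilon$ and $v=g+\epsilon$, so that $u\le1$ and $v\ge0$.

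Given $x,y\in S$, choose $f\in\mathcal F$ with $f(x)-f(y)\ge d(x,y)-\epsilon$. Then choose $q\in\mathbb Q$ with $g(y)\le f(y)+q\le v(y)$. We have
$$f(x)+q\ \ge\ g(y)+d(x,y)-\epsilon\ \ge\ g(x)-\delta-\epsilon\ =\ u(x).$$
Since $u\le 1$ and $v\ge0$, the expression $[f+q]$ is still at least $u(x)$ at $x$ and at most $v(y)$ at $y$. Lemma 1, with $L=\mathcal F$, gives
$$P(g)-Q(g)-\delta-2\epsilon\le\mathcal F(P,Q).$$
As $g$ and $\epsilon$ were arbitrary, the inequality follows. For the last claim, take $h=d$ and $\delta=0$, and note that $\mathcal F\subseteq\mathrm{Lip}(d)$. $\square$

The second application compares expressions with invariant Borel sets.

**Lemma 3.** *For $P,Q\in\mathbb P(S)$, we have $\mathcal F(P,Q)=0$ if and only if $P$ and $Q$ agree on $\Sigma(\sim)$.*

*Proof.* Every expression is $\Sigma(\sim)$-measurable, which proves the "if" direction.

Suppose that $\mathcal F(P,Q)=0$, and let $L=\{\mathbf 1_{\{f>0\}}:f\in\mathcal F\}$. This countable set contains $0$ and $1$ and is closed under maxima and minima. For $f\in\mathcal F$, we have $\min(f,1/n)\in\mathcal F$, and $n\min(f,1/n)$ increases to $\mathbf 1_{\{f>0\}}$. So $P$ and $Q$ give the same integral to each member of $L$.

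Let $B\in\Sigma(\sim)$. We check the hypothesis of Lemma 1 for $u=v=\mathbf 1_B$. If $x\notin B$, use the function $0$. If $y\in B$, use the function $1$. Otherwise $x\in B$ and $y\notin B$, so $d(x,y)>0$. Then $f(x)>q>f(y)$ for some $f\in\mathcal F$ and some rational $q$, and we use the indicator of $\{[f-q]>0\}$.

Lemma 1 gives $P(B)\le Q(B)$. Exchanging $P$ and $Q$ gives equality. $\square$

### 3.3 The Fixed Point and Its Kernel

Two comparisons relate $d$ to the functional $\Phi$.

**Lemma 4.** *Let $h$ be a bounded pseudometric on $S$, and let $\delta\ge0$.*

1. *If $\Phi(h)\le h$, then $d\le h$.*
2. *If $h\le d+\delta$, then $\Phi(h)\le d+c\delta$.*

*Proof.* For the first claim, $\mathrm{Lip}(h)$ contains $0$ and is closed under the first three operations of Definition 4. It is also closed under the fourth, because for $f\in\mathrm{Lip}(h)$,
$$\langle a\rangle f(x)-\langle a\rangle f(y)\le\Phi(h)(x,y)\le h(x,y).$$
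Hence $\mathcal F\subseteq\mathrm{Lip}(h)$, which says that $d\le h$.

For the second claim, fix $a$, $x$ and $y$. By symmetry, assume $r_a(x)\ge r_a(y)$. By Lemma 2, the term for $a$ in $\Phi(h)(x,y)$ is at most
$$\begin{aligned}&(1-c)\bigl(r_a(x)-r_a(y)\bigr)+c\sup_{f\in\mathcal F}\bigl(P_a(x)(f)-P_a(y)(f)\bigr)+c\delta\\&\qquad=\sup_{f\in\mathcal F}\bigl(\langle a\rangle f(x)-\langle a\rangle f(y)\bigr)+c\delta\ \le\ d(x,y)+c\delta.\qquad\square\end{aligned}$$

We can now prove the main result, which contains [1, Corollary 4].

**Theorem 2.** *Consider an MDP with a standard Borel state space, finitely many actions, measurable kernels, and measurable rewards in $[0,1]$. Let $c\in(0,1)$, and let $\mathcal G$ be any family with $\mathcal F\subseteq\mathcal G\subseteq\mathrm{Lip}(d)$. Then the pseudometric $\sup_{g\in\mathcal G}|g(x)-g(y)|$ induced by $\mathcal G$ is the unique bounded pseudometric $\rho$ satisfying*
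$$\rho(x,y)=\max_{a\in A}\Bigl((1-c)\,|r_a(x)-r_a(y)|+c\,\mathfrak K(\rho)\bigl(P_a(x),P_a(y)\bigr)\Bigr)\quad\text{for all }x,y\in S.$$
*Its kernel is bisimilarity.*

*Proof.* The two inclusions show that $\mathcal G$ induces $d$.

*Fixed point.* Lemma 4(2), with $\delta=0$, gives $\Phi(d)\le d$. By monotonicity, $\Phi(\Phi(d))\le\Phi(d)$, so Lemma 4(1) gives $d\le\Phi(d)$.

*Uniqueness.* Let $h=\Phi(h)$ be a bounded pseudometric. Lemma 4(1) gives $d\le h$, so $\delta=\sup(h-d)$ is finite and nonnegative. Lemma 4(2) gives $h=\Phi(h)\le d+c\delta$. Thus $\delta\le c\delta$, so $\delta=0$ and $h=d$.

*The kernel is a bisimulation.* Since $d=\Phi(d)$, the last claim of Lemma 2 shows that $x\sim y$ if and only if
$$r_a(x)=r_a(y)\quad\text{and}\quad\mathcal F\bigl(P_a(x),P_a(y)\bigr)=0\qquad\text{for all }a\in A.$$
By Lemma 3, this is exactly condition (1) for the relation $\sim$. So $\sim$ is a bisimulation under both conventions of Section 2.2.

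*The kernel contains every bisimulation.* Let $R$ be a bisimulation. Define a pseudometric by $h(x,y)=0$ if $xRy$, and $h(x,y)=1$ otherwise. Every member of $\mathrm{Lip}(h)$ is $\Sigma(R)$-measurable, so (1) gives $\Phi(h)(x,y)=0$ whenever $xRy$. Also $\Phi(h)\le1$ everywhere. Hence $\Phi(h)\le h$, and Lemma 4(1) gives $d\le h$. Thus $xRy$ implies $x\sim y$. $\square$

*Remark 2.* In [1], the fixed point $\rho_c^*$ is sought among the bounded pseudometrics that are lower semicontinuous for a Polish topology generating $\mathcal B_S$ and making the rewards continuous and the kernels weakly continuous. For any such topology, every expression is continuous by induction, so $d$ is lower semicontinuous. Theorem 2 therefore gives both existence and uniqueness in that class, and $d=\rho_c^*$.

## 4 Conclusions

The fixed-point equation, its uniqueness, and the characterization of bisimilarity all follow from Lemma 1. That lemma is the only place where the topology of $S$ enters, and it uses only Theorem 1. The proof therefore also applies to analytic subsets of Polish spaces, where regularity holds by universal measurability [6, Theorem 21.10]. It applies to countably many actions as well, with a supremum in place of the maximum, since $\mathcal F$ remains countable.

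Some hypothesis on $S$ is necessary, as the following adaptation of an example of Sánchez Terraf [7] shows. Take $V\subseteq(0,1]$ with inner Lebesgue measure $0$ and outer measure $1$. On the $\sigma$-algebra generated by $V$ and the Borel sets, Lebesgue measure has extensions $m_0,m_1$ with $m_i(V)=i$. Use one action, and make each $z\in(0,1]$ absorbing with reward $z$. Add two states $s_0,s_1$ with reward $0$ and transition laws $m_0,m_1$. By induction, every expression is Borel on $(0,1]$ and has equal values at $s_0$ and $s_1$, so $d(s_0,s_1)=0$. However, the rewards force $V\in\Sigma(R)$ for every bisimulation $R$, so no bisimulation relates $s_0$ to $s_1$.

### 4.1 Related Work

Apart from the wider uniqueness class, Theorem 2 is due to Ferns, Precup and Knight [1], building on [5]. The individual devices in our proof are also known.

- The maximum of minima in Lemma 1 comes from the lattice form of the Stone–Weierstrass theorem [8].
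- The choice of $K$ is the usual argument for Lusin's theorem. The resulting reduction of a countable cover by measurable rectangles to a finite one, off sets of small measure, is used in operator theory by Erdos, Katavolos and Shulman [9].
- Shifting and truncating an expression to fit a Lipschitz function at two points, as in Lemma 2, is the technique of van Breugel and Worrell [4], also used in [1].
- The passage from $\Phi(d)\le d$ to equality is the Knaster–Tarski argument [10].

Our contribution is to arrange the approximation around two merely measurable bounds $u$ and $v$. Allowing a gap between them gives uniqueness without duality. Allowing them to be indicators gives the kernel. We know of no earlier proof along these lines.

The closest later treatment is that of Luckhardt, Beohar and Kupke [11], who prove a quantitative Hennessy–Milner theorem for MDPs on analytic spaces. They define the metric through couplings. Their construction of the least fixed point uses a Riesz representation theorem, the Banach–Alaoglu theorem and Sion's minimax theorem, and their comparison with the logic uses a topology on formulas. We use the Lipschitz definition of $\mathfrak K$, as [1] does, and neither need nor reprove its equality with the coupling formula.

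General coalgebraic expressivity theorems also rely on Stone–Weierstrass arguments. König and Mika-Michalski [12] work in a discrete setting, and Forster et al. [13] cover tight measures on metric spaces with nonexpansive transition maps. These metric results do not address arbitrary invariant Borel sets, which the kernel statement requires. The standard way to reach those sets combines the $\pi$–$\lambda$ theorem with the unique structure theorem for analytic spaces, a consequence of the separation theorem for analytic sets. It is due to Desharnais, Edalat and Panangaden [14] and was streamlined by Fijalkow, Klin and Panangaden [15]. Lemma 3 replaces that step by a second use of Lemma 1.

### 4.2 Future Work

Lemma 1 gives no bound on the size of the finite subcover, and hence none on the size of the expression $f^*$. Such bounds, for concrete classes of kernels, would be useful for the scheme proposed in [1] of estimating the metric by sampling expressions.
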